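\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\loff}{\lambda^{\mathrm{off}}}
\newcommand{\lon}{\lambda^{\mathrm{on}}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent{\it Proof. }}
\newcommand{\done}{\hfill$\square$}

\title{\bf The Critical Penalty for Structural Change-point Detection of High-dimensional Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear relations among the channels of a data stream can change abruptly. Such changes are often located by minimizing a fitting cost plus a penalty for each segment, but it has not been known how large this penalty must be in high dimensions. We answer the question for the cost of projecting each segment onto its best subspace of known, fixed dimension $d$. We assume isotropic Gaussian noise, finitely many well separated changes, and deterministic signals that are bounded and persistently exciting at a signal-to-noise ratio $\mu$ bounded away from zero. For $N$ observations, the dimension may be any $p=o(\mu N)$. Above an explicit critical penalty, the number of change-points is recovered and their locations have error $O_p(1)$. Below it, spurious change-points fill every evenly excited segment. When $p$ is of order $\log N$, the critical value is set by a binary cascade of spurious segments. We also find the critical penalty for being correct at all times of an online run, outside short transition windows. The main tool is a chi-square bound for the likelihood ratio of a principal subspace, valid for every sample size and dimension.
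\end{abstract}

\section{Introduction}
Sensor arrays, neural recordings and motion capture systems produce many time series that are driven by a few common sources. At each time the noise-free observation then lies in a subspace of low dimension. A fault or a switch of activity moves this subspace, and we call such an event a structural change. The sources also vary in the course of normal operation, and a detector should ignore that variation.

\citet{xu} proposed dynamic sparse subspace learning (DSSL) for this problem, building on \citet{zhang}. DSSL minimizes a self-expressive LASSO cost plus a penalty $\lambda_2$ per segment, using the PELT algorithm \citep{killick}. Their main result, Theorem 2, states that in fixed dimension the relative locations of the change-points are consistent once $\lambda_2$ exceeds an unspecified constant. However, it gives no rate, it assumes rather than proves that the number of changes is estimated correctly, and it is an offline statement.

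Several other methods track subspaces. \citet{jiao} and \citet{xie} monitor a single change from a subspace that is known or learned in advance, and \citet{mcgonigle} segment a stream by low-rank factorization. For factor models, \citet{bai} and \citet{duan23} date a single break with bounded or vanishing error, and \citet{duan25} treat multiple breaks. \citet{gurdogan} give a sharp pathwise condition for consistent estimation of one dominant break. These works do not determine the smallest admissible penalty.

Minimal penalties, in the sense of \citet{birge}, are best understood for univariate signals. On the log-likelihood scale, $(1+\varepsilon)\log N$ per change suffices for Gaussian means and related models \citep{yao,zheng}, and \citet{verzelen} identify the minimal constant of a multiscale penalty. In high dimensions, guarantees such as those of \citet{li} require a sufficiently large multiple of a complexity term. We know of no published matching necessary and sufficient constants for a subspace cost, or for a segment cost whose dimension grows with $N$.

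In this paper we obtain such constants. We keep the subspace model and the PELT recursion of \citet{xu}. We replace the LASSO cost by a rank-$d$ projection cost, because the former also reacts to changes of amplitude (Section \ref{sec:ill}). Let the noise have unit variance, let $\mu$ be the signal-to-noise ratio, and put $D=d(p-d)$. We show that the critical penalty is
\begin{equation}\label{eq:main}
\loff=\Big(1+\frac1\mu\Big)\inf_{0<s<2}\ \frac1s\Big\{\log N-\frac D2\sum_{i=1}^{\infty}\log\big(1-2^{-i}s\big)\Big\}.
\end{equation}
Any penalty between $(1+\varepsilon)\loff$ and $o(\mu N)$ gives the correct number of changes and $O_p(1)$ location errors. A penalty below $(1-\varepsilon)\loff$, in particular a constant one, is inconsistent whenever some segment is evenly excited. We find the online threshold as well. These results allow $p=o(\mu N)$ and nonstationary signals. They require Gaussian noise, a known fixed $d$, a fixed number of well separated changes, and the excitation condition A2 below. For noise with only a finite variance, we prove consistency of the number and the relative locations in fixed dimension.

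Section \ref{sec:model} sets up the model. Sections \ref{sec:asy} and \ref{sec:online} state the offline and online results, Section \ref{sec:case} evaluates the thresholds, and Section \ref{sec:disc} concludes. The proofs are in the appendices.

\section{Multiple Structural Change-point Modeling via Subspace Projection}\label{sec:model}
We begin with an example that motivates the cost, and then give the assumptions and the estimator.

\subsection{Illustration of a Non-structural Change}\label{sec:ill}
Take two channels that carry the same signal $\phi_t$ in independent standard Gaussian noise. Let $\phi_t=1$ for $t\le N/2$ and $\phi_t=2$ afterwards. The relation between the channels never changes. On a long interval where $\phi_t^2$ has average $g$, the DSSL cost with sparsity weight $\lambda_{1,0}\in(0,1)$ converges, per channel and observation, to
\[
\min_\beta\Big\{\frac{g(1-\beta)^2+1+\beta^2}{2}+\lambda_{1,0}|\beta|\Big\}=1+\lambda_{1,0}-\frac{(1+\lambda_{1,0})^2}{2(1+g)} .
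\]
This is strictly concave in $g$. A cut at $N/2$ therefore saves an amount of order $N$, and DSSL reports a change for every $\lambda_2=o(N)$. Consistency with the LASSO cost thus needs some stationarity of the basis functions. The assumptions below include this example.

\subsection{Notations and Basic Assumptions}
We observe $Y_t=X_t+\epsilon_t\in\mathbb R^p$, $t=1,\dots,N$, where the $X_t$ are deterministic. Intervals are sets of consecutive integers. For an interval $I$, the matrices $Y_I,X_I,E_I$ have columns $Y_t,X_t,\epsilon_t$, $t\in I$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the Euclidean or operator norm.

Fix $C\ge0$ and $0=\gamma_0<\dots<\gamma_{C+1}=1$. Put $\tau_c=\lfloor\gamma_cN\rfloor$ and $J_c=(\tau_{c-1},\tau_c]$. An interval is {\it pure} if it lies in one $J_c$. The numbers $d,M\ge1$ and $\kappa,K_0,\mu_0>0$ are fixed, while $p>d$, $\mu$, the subspaces and the signals may depend on $N$.

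\head{Assumption A1.} (Subspaces) {\it For $t\in J_c$, $X_t$ lies in a $d$-dimensional subspace $V_c$ with orthogonal projection $P_c$, and $\|P_c-P_{c+1}\|_F\ge\kappa$ for $1\le c\le C$.}

\head{Assumption A2.} (Excitation) {\it For all $t$ and all intervals $I\subset J_c$,}
\[
\|X_t\|^2\le K_0\mu,\qquad X_IX_I'\succeq\mu(|I|-M)P_c .
\]

\noindent{\bf Assumption A3.} (Noise and dimension) {\it The $\epsilon_t$ are independent $N(0,\Id)$ vectors, $\mu\ge\mu_0$, and $p=o(\mu N)$.}

\medskip
For noise variance $\sigma^2$, apply the assumptions to $Y_t/\sigma$ and multiply the penalties by $\sigma^2$. In the model of \citet{xu}, $X_t=A^{(c)}\phi_t$, where $\phi_t$ collects the $d$ basis functions of all channel groups. Then $V_c$ is the column space of $A^{(c)}$. If every channel carries a signal of order one, $\mu$ is of order $p$ and A3 places no limit on $p$.

\head{Definition 1.} The segment $J_c$ is {\it evenly excited} if, in addition to A2, $X_IX_I'\preceq(1+o(1))\mu(|I|+M)P_c$ uniformly over intervals $I\subset J_c$.

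\medskip
An example is a signal whose coordinates in an orthonormal basis of $V_c$ are $\sqrt{2\mu}\cos(\omega_jt)$, with distinct fixed frequencies $\omega_j\in(0,\pi)$.

\subsection{Model Formulation}
Below, $P$ ranges over the orthogonal projections of rank $d$. We minimize
\begin{equation}\label{eq:crit}
\sum_{A\in\mathcal P}\{\Cost(A)+\lambda_2\},\qquad \Cost(A)=\min_P\tfrac12\|Y_A-PY_A\|_F^2,
\end{equation}
over all partitions $\mathcal P$ of $(0,N]$ into intervals. There is no minimum segment length and no bound on the number of segments. We denote the change-points of a minimizer by $\hat\tau_1<\dots<\hat\tau_{\hat C}$ and its fitted projections by $\hat P_c$. The projection fitted on an interval $I$ is $\hat P_I$.

The cost is still self-expressive, since $X_t=P_cX_t$. When the channel groups have separate basis functions, $P_c$ is block diagonal; it is the shape interaction matrix of \citet{costeira}. Define the gain of an interval over the true subspaces by
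\[
G(I)=\max_PS_I(P),\qquad S_I(P)=\frac12\sum_c\sum_{t\in I\cap J_c}\big(\|PY_t\|^2-\|P_cY_t\|^2\big).
\]
Minimizing (\ref{eq:crit}) is the same as maximizing $\sum_{A\in\mathcal P}\{G(A)-\lambda_2\}$.

\section{Asymptotic Properties}\label{sec:asy}
We first bound the gain of an interval without change-points, and then treat the segmentation problem. Put
\[
\theta=\frac{\mu}{1+\mu},\qquad D=d(p-d),\qquad L=\log N,\qquad \ell=D+L .
\]
The letter $K$ denotes positive constants that do not depend on $N$.

\head{Theorem 1.}\\
{\it (1). Let $y_1,\dots,y_m$ be independent $N(0,\Id+\mu P_0)$ vectors, where $P_0$ is a projection of rank $d$, and let $G^*=\max_P\frac12\sum_t(\|Py_t\|^2-\|P_0y_t\|^2)$. For all $m\ge1$, $1\le d<p$, $\mu>0$ and $0\le s<1$,
\[
\E\,e^{s\theta G^*}\le\binom pd(1-s)^{-D/2}.
\]
(2). Under (A1--A3) there are $\theta_N=\theta+o(1)$ and $K$ such that, for large $N$, every pure interval $I$ and $0\le s<1$,}
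\[
\E\,e^{sT(I)}\le2\binom pd(1-s)^{-D/2},\qquad\text{\it where } T(I)=\theta_N\{G(I)-K\sqrt\ell\}.
\]

The proof is in Appendix A. The variable $\theta G^*$ is a log-likelihood ratio, and $(1-s)^{-D/2}$ is the moment generating function of its classical limit $\chi^2_D/2$. Part (1) says that this limit is an upper bound, up to the factor $\binom pd$, even when the sample is too small to estimate the subspace. \citet{boucheron} prove Wilks-type inequalities for general bounded contrasts; here we need the exact exponent $D/2$.

Next, let $\psi(s)=-\frac D2\log(1-s)$ and $\Psi(s)=\sum_{i\ge1}\psi(2^{-i}s)$, and define
\[
\Lambda(x)=\inf_{0<s<2}\frac{x+\Psi(s)}s,\qquad q(x)=\inf_{0<s<1}\frac{x+\psi(s)}s .
\]
The penalty (\ref{eq:main}) is $\loff=\Lambda(L)/\theta$.

\head{Theorem 2.}\\
{\it Assume (A1--A3), fix $\varepsilon\in(0,1)$, and let $N\to\infty$.\\
(1). If $(1+\varepsilon)\loff\le\lambda_2=o(\mu N)$, then $\Pr(\hat C=C)\to1$ and
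\[
\max_c|\hat\tau_c-\tau_c|=O_p(1),\qquad \max_c\|\hat P_c-P_c\|_F^2=O_p\Big(\frac{p+\log N}{\mu N}\Big).
\]
(2). Suppose that $J_c$ is evenly excited and $0\le\lambda_2\le(1-\varepsilon)\loff$. For any fixed $\gamma_{c-1}<a<b<\gamma_c$, the interval $[aN,bN]$ contains an estimated change-point with probability tending to one. In particular $\hat C\to\infty$ in probability.}

\medskip
The proof is in Appendices B and C. The theorem says that $\loff$ is, to first order, the smallest penalty that is consistent for all signals satisfying A1--A3. For fixed $p$ and fixed $P_c$, part (1) also shows that thresholding the entries of $\hat P_c$ at $N^{-1/4}$ recovers the support of $P_c$.

The powers of two have the following origin. A spurious segment can be moved around until its gain is unusually large. Its two endpoints can then be shifted by a small fraction of its length at almost no loss. Near each endpoint, this leaves room to search for a much shorter spurious segment, and so on. In the resulting binary tree, a fraction of about $2^{-i}$ of the segments has height $i$, and the searches along each branch share the total freedom $\log N$.

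Theorem 2 of \citet{xu} is stated for fixed $p$ and finite noise variance. Our next result covers that setting, and A2 is not needed.

\head{Theorem 3.}\\
{\it Let $p$ be fixed, let A1 hold with uniformly bounded $X_t$, and let the $\epsilon_t$ be i.i.d. from a fixed law with mean zero and covariance $\Id$. Suppose that for each $a>0$ there is $c_a>0$ such that, for large $N$, $X_IX_I'\succeq c_aNP_c$ for all $I\subset J_c$ with $|I|\ge aN$. Then there is a sequence $b_N\to0$ such that $b_NN\le\lambda_2=o(N)$ implies $\Pr(\hat C=C)\to1$ and $\hat\tau_c/N\stackrel{p}{\longrightarrow}\gamma_c$ for all $c$.}

\medskip
The proof is in Appendix D.

\section{Online Optimization via PELT Algorithm}\label{sec:online}
The optimal value of (\ref{eq:crit}) on $(0,n]$ satisfies
\[
F(n)=\min_{0\le t<n}\{F(t)+\Cost((t,n])+\lambda_2\},\qquad F(0)=0 .
\]
Splitting an interval never increases its cost, so PELT with pruning constant zero solves this recursion exactly \citep{killick}. Let $\hat C_n$ be the number of change-points that it reports at time $n$, and let $C_n=\#\{c\ge1:\tau_c<n\}$. A spurious final segment costs only one change-point, which raises the threshold to
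\[
\lon=q(L)/\theta .
\]

\head{Theorem 4.}\\
{\it Assume (A1--A3) and fix $\varepsilon\in(0,1)$.\\
(1). Let $(1+\varepsilon)\lon\le\lambda_2=o(\mu N)$ and $w_N/(1+\lambda_2/\mu)\to\infty$. With probability tending to one, simultaneously for all $n\le N$ with $n-\tau_{C_n}\ge w_N$, we have $\hat C_n=C_n$ and the $c$th reported change-point is within $K(1+\ell/\mu)$ of $\tau_c$ for all $c\le C_n$.\\
(2). Suppose that $J_c$ is evenly excited and $0\le\lambda_2\le(1-\varepsilon)\lon$. For any fixed $\gamma_{c-1}<a<b<\gamma_c$, with probability tending to one there is a time $n\le bN$ at which the latest reported change-point lies in $[aN,n)$.}

\medskip
The proof is in Appendix C. The excluded windows follow the start of the stream and each true change. For $\lambda_2$ of the critical order, their length can be any sequence that grows faster than $1+(p+\log N)/\mu$.

\section{Case Studies}\label{sec:case}
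We evaluate the thresholds in three regimes. The values come from the formulas, not from simulation.

Case I. If $p=o(\log N)$, then $\loff\sim\frac12(1+1/\mu)\log N$ and $\lon\sim2\loff$. Online use doubles the penalty.

Case II. If $p$ is of order $\log N$, every term of the series in (\ref{eq:main}) matters. For example, when $\log N\approx0.182D$ the infimum is at $s=1$, and
\[
\theta\loff=\frac D2\sum_{i\ge1}\frac1{2^i-1}\approx0.803D,\qquad \theta\lon\approx1.056D .
\]
Setting one short spurious segment, and the split of the segment around it, against two penalties would suggest $\{q(L)+D/2\}/2\approx0.778D$. By Theorem 2(2), this is too small.

Case III. If $p/\log N\to\infty$, then $\loff\sim\lon\sim\frac12(1+1/\mu)dp$. To first order, online use needs no extra penalty.

\section{Discussion and Conclusions}\label{sec:disc}
Under A1--A3 we have found the critical offline and online penalties for segmentation with the projection cost. Above the offline threshold, the change-points are counted correctly and located with bounded error.

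Several questions remain. Our thresholds do not apply to the LASSO cost, and the projection cost requires $d$ to be known. They are exact over the class A1--A3 and for signals with an evenly excited segment, but other individual signals may admit smaller penalties. We have not treated a growing number of changes, vanishing jumps or dependent noise.

\appendix
\section{Proof of Theorem 1}
We use the following coordinates. Fix an orthonormal basis of $\mathbb R^p$. Let $W$ be an orthonormal $p\times d$ frame of the range of $P$, with top $d\times d$ block $W_1$ and bottom block $W_2$. Write $W_1=(W_1W_1')^{1/2}O$ with $O$ orthogonal, and put $B=W_2O'$. Then $\|B\|\le1$ and
\begin{equation}\label{eq:chart}
P=\begin{pmatrix}\Id-B'B&(\Id-B'B)^{1/2}B'\\ B(\Id-B'B)^{1/2}&BB'\end{pmatrix}.
\end{equation}
Conversely, every $B$ with $\|B\|\le1$ gives a projection of rank $d$. Its squared Frobenius distance from the projection with $B=0$ is $2\|B\|_F^2$. Index the rows of $B$ by $d+1,\dots,p$. If $A=\operatorname{diag}(a_1,\dots,a_p)$ with $a_1\ge\dots\ge a_p$, then
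\begin{equation}\label{eq:quad}
\sum_{k\le d}a_k-\tr(PA)=Q(B):=\sum_{j>d}\sum_{k\le d}(a_k-a_j)B_{jk}^2 .
\end{equation}

\head{Part (1).} The law of $G^*$ does not depend on $P_0$, so we may draw $P_0$ from the uniform distribution. The likelihood of $P$ is proportional to $\exp\{\theta\tr(PA)/2\}$, where $A=\sum_ty_ty_t'$. Work in an eigenbasis of $A$, and let $z(\beta)$ be the mean of $e^{-\beta\theta Q(B)/2}$ over uniform $P$. Bayes' formula gives
\[
\E(e^{s\theta G^*}\mid y_1,\dots,y_m)=z(1-s)/z(1).
\]
We bound this ratio for every $A$.

For a uniform frame $W$, left invariance makes $O$ uniform and independent of $W_2$. Right invariance then gives $B$ the law of $W_2$. For $n\ge p$, a block of $p-d$ rows of a uniform $n\times d$ frame has density proportional to $\det(\Id-B'B)^{(n-p-1)/2}$ on the ball $\{\|B\|<1\}$ \citep[Chapter 7]{eaton}. The exponent is $-1/2$ for $n=p$, and for $n=p+1$ the block is uniform on the ball. Let $z_0(\beta)$ be the mean of $e^{-\beta\theta Q(B)/2}$ under this uniform law. We make three comparisons.

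First, take a standard Gaussian $(p+1)\times d$ matrix. Apply the Gram--Schmidt process to the whole matrix and to its first $p$ rows, with upper triangular factors $R_1$ and $R_0$. Rows $d+1,\dots,p$ of the two frames are $BR$ and $B$, where $R=R_0R_1^{-1}$ is upper triangular and $\|R\|\le1$. For any row vector $b$ and any $k$, the first $k$ entries of $bR$ therefore have norm at most that of the first $k$ entries of $b$. The weights in (\ref{eq:quad}) are nonnegative and nonincreasing in $k$, so $Q(BR)\le Q(B)$. Hence $z(1-s)\le z_0(1-s)$.

Second, rescaling $B$ by $\sqrt{1-s}$ gives $z_0(1-s)\le(1-s)^{-D/2}z_0(1)$.

Third, the density of $W_2$ with respect to the uniform law is $c_0\det(\Id-B'B)^{-1/2}\ge c_0$, where
\[
c_0=\E|\det W_1|\ge\E(\det W_1)^2=\binom pd^{-1}.
\]
The last equality is the Cauchy--Binet formula together with exchangeability of the rows. Hence $z_0(1)\le\binom pdz(1)$. The three comparisons prove (1).

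\head{Part (2).} Let $I\subset J_c$ and $m=|I|$. In a basis adapted to $V_c$, the first $d$ rows of $Y_I$ form $U=\Phi+E_1$, with $\Phi$ deterministic, and the other rows form a standard Gaussian matrix $Z$. Put $\Gamma=\Phi\Phi'$. If $m<d$, then $2G(I)=\|Z\|_F^2$ is chi-square with fewer than $D$ degrees of freedom, and the claim holds for any $\theta_N\in(0,1)$. If $m\ge d$, then
\begin{equation}\label{eq:time}
2G(I)=\max_H\{\|ZH\|_F^2-\|U(\Id-H)\|_F^2\},
\end{equation}
where $H$ ranges over the rank-$d$ projections of $\mathbb R^m$.

Let $\Xi_0=RO$ be an independent standard Gaussian $d\times m$ matrix, where $R=(\Xi_0\Xi_0')^{1/2}$ is independent of $O$. By rotation invariance, replacing $\Phi$ with $\Gamma^{1/2}O$ does not change the law of $G(I)$. Put $\eta=\ell^{-1/4}$, $\mu_1=\min(\mu,1/\eta)$, $\tilde\Gamma=\Gamma+\mu_1M\,\Id$ and $\Sigma=\Id+\tilde\Gamma/m$. By A2, $\Sigma\succeq(1+\mu_1)\Id$. The matrix
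\[
\Xi=\Sigma^{-1/2}(m^{-1/2}\tilde\Gamma^{1/2}\Xi_0+E_1)
\]
is standard Gaussian and independent of $Z$. Moreover,
\[
\Xi-\Sigma^{-1/2}U=\Sigma^{-1/2}\{m^{-1/2}\tilde\Gamma^{1/2}(R-\sqrt m\,\Id)+\tilde\Gamma^{1/2}-\Gamma^{1/2}\}O
\]
has Frobenius norm at most $\|R-\sqrt m\,\Id\|_F+\sqrt{dM}$. We have $\E\|R-\sqrt m\,\Id\|_F^2\le\E\|R^2-m\,\Id\|_F^2/m=d(d+1)$. So this norm is at most $K$ on an event that has probability at least $1/2$ and is independent of $(U,Z)$. On that event, for all $H$,
\[
\|U(\Id-H)\|_F^2\ge(1+\mu_1)\{(1-\eta)\|\Xi(\Id-H)\|_F^2-K/\eta\}.
\]
Define $\mu_2$ by $1+\mu_2=(1-\eta)(1+\mu_1)$; it is positive for large $N$. By (\ref{eq:time}), $G(I)\le G^*+K\sqrt\ell$ on the event, where $G^*$ is the gain of the matrix with blocks $\sqrt{1+\mu_2}\,\Xi$ and $Z$. Now apply part (1) with $\theta_N=\mu_2/(1+\mu_2)=\theta+O(\eta)$. \done

\section{Uniform Bounds on the Gain}
We assume A1--A3 and take $N$ large. The abbreviation ``whp'' means with probability tending to one. All $o(\cdot)$ and $O(\cdot)$ terms are deterministic and uniform over the intervals concerned. Note that $p\le K\ell$ and $\ell=o(\mu N)$.

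We have $\Psi(s)\ge Ds/2$, and $\Psi(s)\le\psi(s)\le\frac D2\{s+\frac{s^2}{2(1-s)}\}$ for $s<1$. Therefore
\begin{equation}\label{eq:bounds}
(D+x)/2\le\Lambda(x)\le q(x)\le D/2+\sqrt{Dx}+x .
\end{equation}
Both $\Lambda$ and $q$ are concave and nondecreasing. By (\ref{eq:bounds}), replacing $L$ with $L+\sqrt\ell$ changes them by $o(\ell)$. The inverse of $q$ on $[D/2,\infty)$ is
\[
\psi^*(t)=\sup_{0\le s<1}\{st-\psi(s)\}=t-\frac D2-\frac D2\log\frac{2t}D,
\]
and the supremum is zero for $t\le D/2$.

Let $\cR_I(P)=\|(\Id-P)X_I\|_F^2$. For $I\subset J_c$, $m=|I|$ and $u=\|P-P_c\|_F$,
\begin{gather}
2S_I(P)=-\cR_I(P)+2\langle(P-P_c)X_I,E_I\rangle+\langle P-P_c,E_IE_I'-m\,\Id\rangle,\label{eq:exp}\\
\tfrac12\mu(m-M)u^2\le\cR_I(P)=\|(P-P_c)X_I\|_F^2\le K_0\mu mu^2.\label{eq:curv}
\end{gather}
A standard Gaussian $k\times m$ matrix $E$ satisfies
\begin{equation}\label{eq:wish}
\|EE'-m\,\Id\|\le K\{\sqrt{m(k+x)}+k+x\}
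\end{equation}
with probability at least $1-2e^{-x}$ \citep[Theorem 4.6.1]{vershynin}. Let $\Pi_I$ project onto the row space of $X_I$. By (\ref{eq:wish}), chi-square tails and a union bound, the following event $\Omega$ holds whp: for every pure $I$,
\[
\|E_I\Pi_I\|_F^2\le K\ell,\qquad\|E_IE_I'-|I|\,\Id\|\le K(\sqrt{|I|\ell}+\ell).
\]

As is usual for scan statistics \citep{arias}, we round intervals. Let $\bar m(I)$ be the largest power of two not exceeding $|I|$. We obtain $I^\circ$ by moving both endpoints of $I$ inward to the nearest multiples of $\max\{1,\lfloor\bar m(I)/\ell^2\rfloor\}$.

\head{Lemma 1.} {\it On $\Omega$ the following hold.\\
(a). For pure $I$ and all $P$, $S_I(P)\le K\ell-\cR_I(P)/4$. Hence $0\le G(I)\le K\ell$ and $\cR_I(\hat P_I)\le K\ell$.\\
(b). Let $I\subset J_c$, $|I|\ge2M$ and $\cR_I(P)=O(\ell)$. Let $I'$ be pure with $|I'|\le|I|$, and suppose that $I'\subset J_c$ or $\cR_{I'}(P)=O(\ell)$. Then
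\[
|S_{I'}(P)-S_{I'}(P_c)|\le K\ell\sqrt{(|I'|+\ell/\mu)/|I|}.
\]
(c). For pure $I$, $|G(I)-G(I^\circ)|\le K\sqrt\ell$.\\
(d). Let $\lambda_2=o(\mu N)$. Each segment $A$ of an optimal partition of any $(0,n]$ satisfies $\cR_A(\hat P_A)\le K(\ell+\lambda_2)$. It contains no interval $(\tau_c-r,\tau_c+r]$, where $r=\lceil M+K_1(\ell+\lambda_2)/\mu\rceil$ and $K_1$ is a large constant.}

\pf (a). The last two terms of (\ref{eq:exp}) are at most $K\sqrt{\ell\cR_I(P)}+K(\sqrt{m\ell}+\ell)u$. Use $u^2\le2d$ and $mu^2\le2\cR_I(P)/\mu_0+2dM$.

(b). By (\ref{eq:curv}), $u^2\le K\ell/(\mu|I|)$, so $v=\|(P-P_c)X_{I'}\|_F\le K\sqrt{\ell|I'|/|I|}$. The square roots of $\cR_{I'}(P)$ and $\cR_{I'}(P_c)$ differ by at most $v$, and one of them is $O(\sqrt\ell)$. Applying (\ref{eq:exp}) on $I'$ bounds the difference by $K\sqrt\ell\,v+K(\sqrt{|I'|\ell}+\ell)u$.

(c). If $I^\circ\ne I$, then $|I|\ge\ell^2$ and each removed part has at most $|I|/\ell^2$ points. Apply (b) with $\hat P_I$ on $I$ and with $\hat P_{I^\circ}$ on $I^\circ$.

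(d). Cutting $A$ at the true change-points cannot improve the criterion, so $G(A)\ge-C\lambda_2$. Summing (a) over the pure pieces of $A$ gives the first claim. If $A\supset(\tau_c-r,\tau_c+r]$, then (\ref{eq:curv}) and A1 give $\cR_A(\hat P_A)\ge\mu(r-M)\kappa^2/4$, a contradiction. \done

\medskip
For pure $I$, take $U,Z,\Gamma$ as in Appendix A. When $m=|I|\ge d$, the matrix $\zeta_I=ZU'(UU')^{-1/2}$ is a standard Gaussian $(p-d)\times d$ matrix. Put
\[
\Delta_I=\frac{\Gamma+\mu M\,\Id}{\mu m}-\Id\succeq0,\qquad \varphi(\Delta)=\tr\{\Delta(\Id+\Delta)^{-1}\},\qquad f(I)=\frac{(p-d)\varphi(\Delta_I)}{2(1+\mu)} .
\]

\head{Lemma 2.} {\it Let $m_N/(1+\ell/\mu)\to\infty$, and consider pure intervals with $|I|\ge m_N$.\\
(a). On $\Omega$, $2G(I)=(1+o(1))\tr[\zeta_I\{\Id+\mu^{-1}(\Id+\Delta_I)^{-1}\}\zeta_I']$. In an evenly excited segment, $\theta G(I)=(1+o(1))\|\zeta_I\|_F^2/2$.\\
(b). Whp, $\theta G(I)=D/2-f(I)+o(\ell)$ for all $c$ and all such $I\subset J_c$ whose right endpoint is at most $\tau_{c-1}+\ell|I|$.}

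\pf On $\Omega$, the matrix $W_I=Y_IY_I'-X_IX_I'-m\,\Id$ has norm at most $K(\sqrt{\mu m\ell}+\ell)=o(\mu m)$. Its lower left block is $ZU'$. By (\ref{eq:chart}), uniformly in $P$,
\[
2S_I(P)=-\tr(B\Gamma B')+\langle P-P_c,W_I\rangle=2\langle B,ZU'\rangle-(1+o(1))\tr(B\Gamma B').
\]
The matrix $B=ZU'\Gamma^{-1}$ has norm $o(1)$ and so is admissible. Thus $2G(I)=(1+o(1))\|ZU'\Gamma^{-1/2}\|_F^2$. Also $UU'=\Gamma+m\,\Id+o(\mu m)$, and the eigenvalues of $\Gamma/(\mu m)$ lie in $[1/2,K_0]$. This proves the first formula. Under even excitation $\Delta_I=o(1)$, which gives the second.

The intervals in (b) have only $\ell^{O(1)}$ distinct roundings. By (\ref{eq:wish}) with $x=\sqrt\ell$, whp all of these satisfy $\zeta'\zeta=(p-d)\Id+o(\ell)$. Now use (a), Lemma 1(c) and $\Delta_I-\Delta_{I^\circ}=o(1)$. \done

\medskip
The next lemma shows that an interval containing a change gains $D/(2\theta)$ at most once, rather than once on each side. We set $J_{C+2}=\emptyset$ and $V_{C+2}=V_{C+1}$.

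\head{Lemma 3.} {\it For each interval $I\subset J_c\cup J_{c+1}$, with probability at least $1-Ke^{-\sqrt\ell}$,}
\[
\theta G(I)\le D/2+K\ell^{3/4},\qquad\max\{S_I(P_c),S_I(P_{c+1})\}\le K\ell^{3/4}.
\]

\pf Put $m=|I|$, $x=\sqrt\ell$, $\eta=\ell^{-1/4}$ and $\mu'=\min\{(1-\eta)\mu,1/\eta\}$. Let $U$ and $Z$ now be the coordinates of $Y_I$ in $V=V_c+V_{c+1}$ and in $V^\perp$. Condition on $U$, let $\Pi$ project onto its row space, and define
\[
\xi=\max_{\|h\|=1}\{\|Zh\|-\sqrt m\,\|(\Id-\Pi)h\|\}.
\]
The Sudakov--Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum \citep[Theorem 2.2.3]{adler}. Compare $v'Zh$ with $v'g_1+h'g_2$, for unit vectors $v,h$ and independent standard Gaussian vectors $g_1,g_2$. This gives
\[
\E\xi\le\E\|g_1\|+\E\|\Pi g_2\|+\E(\|g_2\|-\sqrt m)_+\le\sqrt p+\sqrt{2d}+1 .
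\]
As $\xi$ is 1-Lipschitz in $Z$, we have $\xi\le\xi_0:=\sqrt p+K\sqrt x$ with probability at least $1-e^{-x}$. In that case
\[
Y_I'Y_I\preceq(1+1/\mu')\xi_0^2\,\Id+U'U+(1+\mu')m(\Id-\Pi).
\]
Sum the $d$ largest eigenvalues. For some projection $\tilde P$ of rank $j\le d$ with range in $V$,
\[
2G(I)\le d(1+1/\mu')\xi_0^2+\sum_{i=c}^{c+1}\Big\{\|\tilde PY_{I_i}\|_F^2-\|P_iY_{I_i}\|_F^2+(d-j)(1+\mu')m_i\Big\},
\]
where $I_i=I\cap J_i$ and $m_i=|I_i|$. The first term is at most $D/\theta+K\ell^{3/4}$.

We bound the braces for all such $\tilde P$. With probability at least $1-Ke^{-x}$, the projections of the $E_{I_i}$ onto $V$ obey the two bounds in $\Omega$ with $x$ in place of $\ell$. Put $\cR=\cR_{I_i}(\tilde P)$ and $t=\tr\{(\Id-\tilde P)P_i\}$. Then $t\ge d-j$ and $\|\tilde P-P_i\|_F^2\le2t$, and A2 gives $m_it\le\cR/\mu+dM$. Expanding as in (\ref{eq:exp}), the $i$th brace is at most
\[
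-\cR+\mu'm_it+K\sqrt{x\cR}+K\sqrt{xm_it}+Kx\le-\eta\cR+K\sqrt{x\cR}+Kx+K/\eta\le K\ell^{3/4}.
\]
This proves the first claim. Taking $\tilde P=P_c$ or $P_{c+1}$ in the braces proves the second. \done

\head{Lemma 4.} {\it Fix $k\ge1$. Whp, any $k$ consecutive intervals $I_1,\dots,I_k$ inside one true segment satisfy
\[
\sum_{v=1}^k\{\theta G(I_v)-D/2\}\le(k+1)\{\Lambda(L)-D/2\}+o(\ell).
\]
Also, whp $\theta G(I)\le q(L)+o(\ell)$ for every pure $I$.}

\pf Arrange the intervals in their Cartesian tree \citep{vuillemin}. The root is a longest interval, and the two subtrees are built in the same way from the intervals on its left and on its right. Let $\bar m_v=\bar m(I_v)$, and let $\bar m_v^+$ be the same quantity for the parent of $v$, with $\bar m_v^+=N$ at the root. Put
\[
y_v=\log(\bar m^+_v/\bar m_v),\qquad x_v=\psi^*(T(I_v^\circ)).
\]
We claim that whp, for all choices of the intervals and every set $\mathcal T$ of nodes that is closed under taking parents,
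\begin{equation}\label{eq:tree}
\sum_{v\in\mathcal T}x_v\le\sum_{v\in\mathcal T}y_v+\sqrt\ell .
\end{equation}
Nested constraints of this kind are familiar from the generalized random energy model \citep{derrida}.

There are $\ell^{O(1)}$ choices of the tree, of $\mathcal T$ and of the $\bar m_v$. Fix one. Each interval lies within $K\bar m^+_v$ of its parent. Given the rounded parent, there are thus at most $K\ell^4e^{y_v}$ possibilities for $I_v^\circ$, and the same count holds at the root. For fixed disjoint rounded intervals the $x_v$ are independent. By Theorem 1(2) and Chernoff's bound, each is stochastically at most $\log\{2\binom pd\}=O(\log\ell)$ plus a standard exponential variable. So (\ref{eq:tree}) fails for these intervals with probability at most $\ell^{O(1)}\exp(-\sum_{\mathcal T}y_v-\sqrt\ell)$. A union bound proves the claim.

Let $a_v$ be one plus the size of the subtree rooted at $v$, and give an empty subtree the value $1$. Then $a_v=a'+a''$, where $a',a''$ are the values of the two subtrees of $v$. For $0<s<2$, we claim that sums over the nodes $w$ of the subtree at $v$ satisfy
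\begin{equation}\label{eq:ind}
\sum_wa_wy_w\le a_v\log\bar m_v^+,\qquad \sum_wa_w\psi(s/a_w)\le a_v\{\Psi(s)-\Psi(s/a_v)\}.
\end{equation}
Both inequalities hold for empty subtrees. The induction step for the first is $a_vy_v+(a'+a'')\log\bar m_v=a_v\log\bar m_v^+$. For the second, convexity of $\Psi$ and the identity $\Psi(2t)=\psi(t)+\Psi(t)$ give
\[
a'\Psi(s/a')+a''\Psi(s/a'')\ge a_v\Psi(2s/a_v)=a_v\{\psi(s/a_v)+\Psi(s/a_v)\},
\]
which is the required step.

Sum (\ref{eq:tree}) over the sets $\{v:a_v\ge j\}$, $j=1,\dots,k+1$. With (\ref{eq:ind}), this yields $\sum_va_vx_v\le(k+1)(L+\sqrt\ell)$. Since $s/a_v<1$, we also have $T(I_v^\circ)\le(a_v/s)\{x_v+\psi(s/a_v)\}$. Using (\ref{eq:ind}) again and $\Psi(t)\ge Dt/2$,
\[
\sum_vT(I_v^\circ)\le(k+1)\,\frac{L+\sqrt\ell+\Psi(s)}s-\frac D2 .
\]
Minimize over $s$, and note that $T(I_v^\circ)=\theta G(I_v)+o(\ell)$ by Lemma 1. The last assertion of the lemma follows from (\ref{eq:tree}) with $k=1$. \done

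\section{Proofs of Theorems 2 and 4}
\noindent{\bf The number of change-points.} We treat Theorems 2(1) and 4(1) together. For the former, take $n=N$ and $w=\min_c|J_c|$. For the latter, take any admissible $n$ and $w=\min(w_N,\min_c|J_c|)$. The true segments $J_c^n=J_c\cap(0,n]$, $c\le C_n+1$, have length at least $w$. The events used below do not depend on $n$.

By Lemma 1(d), each true change-point before $n$ has an estimated one within $r=o(w)$, so $\hat C_n\ge C_n$. The number of segments of an optimal partition cannot increase with $\lambda_2$. It therefore suffices to prove $\hat C_n\le C_n$ when $\lambda_2$ equals $(1+\varepsilon)\loff$ or $(1+\varepsilon)\lon$, respectively. A minimizer for the larger penalty then has $C_n$ change-points, so it is also a minimizer for the smaller one. From now on $\lambda_2=O(\ell)$ and $r\le K(1+\ell/\mu)\le K\ell$.

If $k$ consecutive estimated segments lie in one true segment, comparison with their union shows that their total gain is at least $(k-1)\lambda_2$. By Lemma 4 and (\ref{eq:bounds}), whp this is impossible for a fixed $k$ with $(k-1)(1+\varepsilon)>k+1$. Hence the number of estimated segments is bounded by a constant.

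Put $\delta=\max(1/\ell,\sqrt{r/w})=o(1)$ and $g(A)=\theta G(A)-D/2$. For an estimated segment $A$, call the piece $A\cap J_c^n$ {\it main} if its length is at least $\delta|J_c^n|$. Every $J_c^n$ has a main piece. Lemma 2(b), with $m_N=\sqrt{rw}$, applies to the main pieces and to the $J_c^n$. There are three types of estimated segment.

(i). Suppose that $A$ has a main piece $I\subset J_c$. By Lemma 1(d), $A\setminus I$ consists of at most two intervals $I'$, each shorter than $r$ and adjacent to a true change-point. There are $O(\ell)$ possible intervals $I'$. Lemmas 1(b) and 3 give $S_{I'}(\hat P_A)=S_{I'}(P_c)+o(\ell)\le o(\ell)$. Hence $g(A)\le-f(I)+o(\ell)$.

(ii). Suppose that $A$ has no main piece, and has an endpoint within $r$ of one of $\tau_0,\dots,\tau_{C+1}$. It meets at most two true segments. Round only its other endpoint. If this changes $A$, then $|A|\ge\ell^2$ and the removed points lie in a pure piece of length at least $|A|/2$. By Lemma 1(b), the gain then drops by at most $o(\ell)$. Only $\ell^{O(1)}$ intervals arise in this way, so Lemma 3 gives $g(A)\le o(\ell)$.

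(iii). We call the remaining segments {\it free}. They are pure by Lemma 1(d).

On positive semidefinite matrices, $\varphi$ is monotone and at most the trace. It is also subadditive, because $(\Id+\Delta_1+\Delta_2)^{-1}\preceq(\Id+\Delta_i)^{-1}$. The pieces $I$ of $J=J_c^n$ satisfy $|J|\Delta_J\preceq\sum_I|I|\Delta_I$. A piece that is not main has $|I|\tr\Delta_I\le K_0|I|+dM=o(|J|)$. Consequently
\[
-g(J)=f(J)+o(\ell)\le\sum_{I\subset J\text{ main}}f(I)+o(\ell).
\]
Put $e_n=\hat C_n-C_n$. Comparison with the true partition now gives
\begin{equation}\label{eq:global}
\theta\lambda_2e_n\le\frac D2e_n+\sum_Ag(A)-\sum_cg(J_c^n)\le\frac D2e_n+\sum_{A\text{ free}}g(A)+o(\ell).
\end{equation}

In Theorem 2, a maximal run of $k$ free segments lies in one true segment. Its $k+1$ endpoints are estimated change-points, farther than $r$ from every true one. Different runs share no endpoint, so the numbers $k+1$ add up to at most $e_N$. By Lemma 4, the right side of (\ref{eq:global}) is at most $e_N\Lambda(L)+o(\ell)$.

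In Theorem 4, there are at least $C_n+1$ segments of type (i), and hence at most $e_n$ free ones. By Lemma 4, the right side is at most $e_nq(L)+o(\ell)$.

In both cases (\ref{eq:bounds}) gives $\varepsilon e_n\ell/2\le o(\ell)$, so $e_n=0$. Lemma 1(d) and (\ref{eq:curv}) then give the location bound in Theorem 4(1) and the bound on $\hat P_c$ in Theorem 2(1).

\head{Bounded location error.} Let $C\ge1$. Fix candidate change-points $s_c$ with $|s_c-\tau_c|\le r$ and $\nu=\sum_c|s_c-\tau_c|\ge2CM$. Let $A_c$ be the candidate segments, $H_c=A_c\cap J_c$ and $\tilde P_c=\hat P_{H_c}$. The $\tilde P_c$ are independent of the $\nu$ misassigned observations.

On $\Omega$ we have $\|\tilde P_c-P_c\|_F=o(1)$. Also, by the bound on $W_I$ in the proof of Lemma 2, the $d$th eigenvalue gap of $Y_{H_c}Y_{H_c}'$ is at least $\mu N/K$. Let $\tilde Y$ collect the observations in $A_c\setminus J_c$, so that $\|\tilde Y\|^2\le K(\mu\nu+\ell)=o(\mu N)$. For $u=\|P-\tilde P_c\|_F$, identity (\ref{eq:quad}) gives
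\begin{align*}
\|PY_{A_c}\|_F^2&\le\|\tilde P_cY_{H_c}\|_F^2-\mu Nu^2/K+(\|\tilde P_c\tilde Y\|_F+u\|\tilde Y\|)^2\\
&\le\|\tilde P_cY_{H_c}\|_F^2+(1+o(1))\|\tilde P_c\tilde Y\|_F^2 .
\end{align*}
The true partition can use $\tilde P_c$ on $J_c$. So if the candidate is at least as good as the true partition, then
\[
\sum_{t\text{ misassigned}}\big\{(1+o(1))\|\tilde P_{c'(t)}Y_t\|^2-\|\tilde P_{c(t)}Y_t\|^2\big\}\ge0,
\]
where $t\in J_{c(t)}\cap A_{c'(t)}$.

Condition on the $\tilde P_c$, with $\|\tilde P_c-P_c\|_F=o(1)$. The summands are independent and have subexponential norms at most $K\mu$. By (\ref{eq:curv}), their means add up to at most $-\mu\kappa^2(\nu-CM)/2+o(\mu\nu)$. Bernstein's inequality bounds the probability of the last display by $e^{-\nu/K}$. For $x\ge2CM$ we obtain
\[
\Pr\Big(\hat C=C,\ \sum_c|\hat\tau_c-\tau_c|\ge x\Big)\le o(1)+\sum_{\nu\ge x}(2\nu+1)^Ce^{-\nu/K}.
\]
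This completes the proof of Theorem 2(1).

\head{Proof of Theorem 2(2).} Fix $h$ with $2^{1-h}\le\varepsilon/8$. We will find, whp, $2^h-1$ consecutive intervals $I_v$ within $o(N)$ of $(a+b)N/2$ such that
\begin{equation}\label{eq:goal}
\theta\sum_vG(I_v)\ge2^h(1-\varepsilon/2)\Lambda(L).
\end{equation}
This suffices. Suppose that an estimated segment $A$ contains $(aN,bN]$, and let $I'=\bigcup_vI_v$. Lemma 1(d) and (b) give $S_{I'}(\hat P_A)=o(\ell)$. Insert the $I_v$, and keep $\hat P_A$ on the two remaining parts of $A$. This adds $2^h$ change-points and lowers the cost by at least $\sum_vG(I_v)-o(\ell)>2^h\lambda_2$, which contradicts optimality.

By passing to subsequences, we may assume that $D/L\to\infty$ or $D=O(L)$. In the first case $\Lambda(L)\sim D/2$. Take deterministic intervals of a common length $m=o(N)$ with $m/(1+\ell/\mu)\to\infty$. Then (\ref{eq:goal}) follows from Lemma 2(a) and the law of large numbers.

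Now let $D=O(L)$ and $L'=(1-\varepsilon/4)L$. The infimum defining $\Lambda(L')$ is attained at some $s\in(0,2)$, where $s\Psi'(s)-\Psi(s)=L'$ and $\Lambda(L')=\Psi'(s)$. Put $t_i=\psi'(2^{-i}s)$. Then
\[
\sum_{i\ge1}\psi^*(t_i)=L',\qquad\sum_{i\ge1}2^{-i}t_i=\Lambda(L')\ge(1-\varepsilon/4)\Lambda(L).
\]
Since $t_i\le D\le2\Lambda(L)$ for $i\ge2$, it follows that
\begin{equation}\label{eq:trunc}
\sum_{i\le h}2^{-i}t_i\ge(1-3\varepsilon/8)\Lambda(L).
\end{equation}
We have $D/2\le t_i\le K\ell$. Integrating the gamma density over $[t_i,t_i+1]$ and using Stirling's formula,
\[
\Pr(\chi^2_D/2\ge t_i)\ge e^{-\psi^*(t_i)}/(K\ell).
\]

Let $n_i=\lceil\ell^2e^{\psi^*(t_i)}\rceil$. A cell of level $1$ is an interval of length $\lceil\ell^2\rceil$, which is its own core. A cell of level $i>1$ consists of a core and a flank on each side. Each flank is a row of $n_{i-1}$ cells of level $i-1$, and the core is $\lceil\ell^2\rceil$ times as long as a flank. A cell of level $i$ is {\it good} if its core $I$ has $\|\zeta_I\|_F^2/2\ge t_i$ and, when $i>1$, each flank contains a good cell of level $i-1$.

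Disjoint cores are independent. By induction on $i\le h$, a cell of level $i$ is good with probability at least $e^{-\psi^*(t_i)}/(K\ell)$, and a row of $n_i$ such cells contains a good one whp. A row of $n_h$ cells of level $h$ has length at most $\ell^{O(1)}e^{L'}=o(N)$. Place it at $(a+b)N/2$.

Choose a good cell in this row, then a good cell in each of its flanks, and so on. This selects $2^{h-i}$ cores of level $i$. Of two neighboring selected cores, one is an ancestor of the other, and the gap between them lies in a flank of the ancestor. Attach the gap to the ancestor. The resulting intervals $I_v$ are consecutive, and each extends its core by a fraction at most $\ell^{-2}$ on either side. By Lemmas 2(a) and 1(b), those of level $i$ satisfy $\theta G(I_v)\ge t_i-o(\ell)$. Together with (\ref{eq:trunc}), this gives (\ref{eq:goal}).

\head{Proof of Theorem 4(2).} Whp there is one interval $I$ within $o(N)$ of $(a+b)N/2$ with $\theta G(I)\ge(1-\varepsilon/2)q(L)$. For $D/L\to\infty$, take a deterministic interval as above. For $D=O(L)$, use the construction above with a single level and $t_1=q(L')$, so that $\psi^*(t_1)=L'$. Let $n$ be the right endpoint of $I$. Suppose that the last estimated segment at time $n$ contains $(aN,n]$. By Lemma 1(d) and (b), cutting off $I$ lowers the cost by at least $G(I)-o(\ell)>\lambda_2$. This contradicts optimality. \done

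\section{Proof of Theorem 3}
Let $w=\max_I\|Y_IY_I'-X_IX_I'-|I|\,\Id\|$, where the maximum is over all intervals. The strong law of large numbers and Kolmogorov's maximal inequality give $w=o_p(N)$. Choose $b_N\to0$ with $w=o_p(b_NN)$. For all $I$ and $P$, the quantity $\|(\Id-P)Y_I\|_F^2$ differs from $\cR_I(P)+(p-d)|I|$ by at most $pw$. Comparison with the true partition gives
\[
\tfrac12\sum_A\cR_A(\hat P_A)+\lambda_2(\hat C-C)\le pw(\hat C+C+2).
\]
Hence $\hat C\le C$ whp, and $\sum_A\cR_A(\hat P_A)=o_p(N)$. For small $a>0$, a segment with at least $aN$ points on each side of a true change-point has $\cR_A(\hat P_A)\ge c_aN\kappa^2/4$. So whp each true change-point has an estimated one within $aN$, and both claims follow. \done

\end{document}
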